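\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bPE}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\batch}{\mathcal{B}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\map}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\bars}{\bar{s}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\Smem}{\mathsf{S}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LW}{L_{\dot{\mathrm{W}}}}
\newcommand{\kin}{k_{\mathrm{in}}}
\newcommand{\kout}{k_{\mathrm{out}}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}

\title{Geom-SPIDER-EM without geometrization:\\ a short proof of the epoch inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

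\begin{document}
\maketitle

\begin{abstract}
Geom-SPIDER-EM is a variance reduced Expectation Maximization (EM) algorithm whose epochs have a geometrically distributed length. Fort, Moulines and Wai derived its convergence rates from one inequality on the progress made in an epoch. We give a short, self-contained proof of this inequality, with the same assumptions and constants: it is a weighted sum of elementary bounds at deterministic times. The argument needs no a priori summability and also covers epochs of constant or uniform length. A Gaussian example shows that the variance constant is sharp up to a factor $1-1/n$.
\end{abstract}

\noindent{\bf Keywords:} Expectation Maximization, Variance reduction, Finite-sum optimization, Random epoch length.

\section{Introduction}
Fitting a latent variable model to $n$ examples often leads to the nonconvex problem
\[
\operatorname{Argmin}_{\theta\in\Theta}F(\theta),\qquad F(\theta):=\frac1n\sum_{i=1}^n\mathcal{L}_i(\theta)+\R(\theta),
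\]
where $\R$ is a penalty and each loss comes from a curved exponential family:
\[
\mathcal{L}_i(\theta):=-\log\int_{\mathsf Z}h_i(z)\exp\big(\ps{s_i(z)}{\phi(\theta)}-\psi(\theta)\big)\,\mu(\mathrm{d}z).
\]
The EM algorithm \cite{DLR} visits every example at every iteration, which is too expensive for large $n$. {\tt SPIDER-EM} \cite{spiderem} makes one full pass per epoch, and otherwise tracks the E-step with the recursive mini-batch estimator of \cite{sarah,spider}. In {\tt Geom-SPIDER-EM}, due to Fort, Moulines and Wai \cite{FMW}, the full pass may be inexact and the epoch length $\Xi$ is geometric. Their main result \cite[Theorem 1]{FMW} is an inequality for one epoch.

The proof in \cite{FMW}, the only one known to us, proceeds by \emph{geometrization} \cite{scsg,geomsarah}. One-step recursions are evaluated at the random time $\Xi$, and an identity relating the times $\Xi-1$ and $\Xi$ is applied to three sequences. The mean squared error of the estimator then appears on both sides of an inequality, which is solved by subtraction. This takes eight auxiliary statements, one of them imported from \cite{spiderem}. It also requires the three sequences to be summable against the geometric law, which is not checked there. For stochastic gradient methods, two other treatments of random restarts are known. One adds a tuned multiple of the squared error to the Lyapunov function \cite{page,pagenote,lodhi}; the other conditions on the date of the last restart \cite{l2s}. Both give bounds over a fixed total number of iterations.

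The contribution of this paper is to show that the theorem needs none of these devices. We expand two squares to get one inequality at a deterministic time $k$, in which the law of $\Xi$ does not appear. We then sum it with the weights $\PP(\Xi\ge k)$. There is no auxiliary potential and no implicit inequality to solve, and every sum is finite until the last step.

The two expansions are classical. The error bound is of the type proved in \cite[Lemma 2]{sarah} and \cite[Lemma 1]{spider}, and it appears for EM with exact full passes in \cite{spiderem}. The descent step is the one used in \cite{FMW}. The closest earlier argument is the proof of \cite[Lemma 1]{sarahnc}, which adds up such bounds with equal weights for a gradient method with constant epochs. We prove both bounds in full.

{\bf Notations.} We write $\ps{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean product and norm, and $[n]^\star:=\{1,\dots,n\}$. The symbol $\nabla$ stands for the gradient of a scalar function and for the Jacobian matrix of a vector-valued one.

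\section{EM in the expectation space}
We work under the assumptions of \cite{FMW}.

\begin{assumption}\label{A1}
The set $\Theta\subseteq\rset^d$ is convex, and $\mu$ is a $\sigma$-finite measure on a measurable space $\mathsf Z$. The maps $\R,\psi:\Theta\to\rset$, $\phi:\Theta\to\rset^q$, $s_i:\mathsf Z\to\rset^q$ and $h_i:\mathsf Z\to\rset_+$ are measurable, and every $\mathcal{L}_i$ is finite on $\Theta$.
\end{assumption}

The E-step computes the posterior means
\[
\bars_i(\theta):=\int_{\mathsf Z}s_i(z)\,h_i(z)\,e^{\ps{s_i(z)}{\phi(\theta)}-\psi(\theta)+\mathcal{L}_i(\theta)}\mu(\mathrm{d}z),\qquad \bars:=\frac1n\sum_{i=1}^n\bars_i .
\]

\begin{assumption}\label{A2}
Every $\bars_i$ is well defined on $\Theta$. For each $s\in\rset^q$, the function $\psi+\R-\ps{s}{\phi}$ has exactly one minimizer $\map(s)$ in $\Theta$.
\end{assumption}

The map $\map$ is the M-step. The mean field and the Lyapunov function are
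\[
h(s):=\bars\circ\map(s)-s,\qquad \W:=F\circ\map .
\]

\begin{assumption}\label{A3}
The maps $\phi,\psi,\R,F$ are $C^1$ on a neighborhood of $\Theta$, with $\nabla F=-(\nabla\phi)^T\bars+\nabla\psi+\nabla\R$ on $\Theta$, and $\map$ is $C^1$ on $\rset^q$. The matrices $B(s):=\nabla(\phi\circ\map)(s)$ are symmetric, with eigenvalues in a fixed interval $[v_{\min},v_{\max}]\subset(0,\infty)$. On $\rset^q$, each $\bars_i\circ\map$ is $L_i$-Lipschitz and $\nabla\W$ is $\LW$-Lipschitz.
\end{assumption}

We recall the link between $\W$ and $h$, which goes back to \cite{DLM}. By A\ref{A2}, the function $u\mapsto(\psi+\R)(\map(u))-\ps{s}{\phi(\map(u))}$ is minimal at $u=s$. Hence $\nabla[(\psi+\R)\circ\map](s)=B(s)s$, and the chain rule gives
\begin{equation}\label{eq:grad}
\nabla\W(s)=-B(s)\,\bars\circ\map(s)+B(s)s=-B(s)h(s).
\end{equation}

\section{The Geom-SPIDER-EM algorithm}
Fix step sizes $\gamma_t>0$ and $\gamma_{t,0}\ge0$, parameters $\rho_t\in(0,1)$ and a starting point $\hatS_{1,-1}=\hatS_{1,0}=\hatS_\init$. Epoch $t\in[\kout]^\star$ begins with
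\[
\Smem_{t,0}=\bars\circ\map(\hatS_{t,-1})+\Err_t
\qquad\text{and, if $t\ge2$,}\qquad
\hatS_{t,0}=\hatS_{t,-1}+\gamma_{t,0}(\Smem_{t,0}-\hatS_{t,-1}),
\]
where $\Err_t$ is an arbitrary perturbation. Let $\F_{t,0}$ be the $\sigma$-field of everything drawn so far, including $\Err_t$. For $k\ge0$, set
\begin{align}
\Smem_{t,k+1}&=\Smem_{t,k}+\frac1\lb\sum_{i\in\batch_{t,k+1}}\big(\bars_i\circ\map(\hatS_{t,k})-\bars_i\circ\map(\hatS_{t,k-1})\big),\label{eq:S}\\
\hatS_{t,k+1}&=\hatS_{t,k}+\gamma_t(\Smem_{t,k+1}-\hatS_{t,k}).\notag
\end{align}
Each mini-batch consists of $\lb$ uniform draws from $[n]^\star$, with or without replacement, and is independent of the past. The next epoch starts from $\hatS_{t+1,-1}=\hatS_{t,\Xi_t}$, where $\Xi_t$ is independent of $\F_{t,0}$ and of the mini-batches, and $\PP(\Xi_t=k)=(1-\rho_t)\rho_t^{k-1}$ for $k\ge1$. Only $\Xi_t$ steps are computed, but the recursion defines the iterates for all $k$. As in \cite{FMW}, put
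\[
\bPE_t[X_{\Xi_t}\vert\F_{t,0}]:=(1-\rho_t)\sum_{k\ge1}\rho_t^{k-1}\,\PE[X_k\vert\F_{t,0}],\qquad
\Delta\hatS_{t,k}:=\Smem_{t,k}-\hatS_{t,k-1}.
\]

\begin{theorem}[{\cite[Theorem 1]{FMW}}]\label{thm}
Under A\ref{A1}--A\ref{A3}, let $L^2:=n^{-1}\sum_{i=1}^nL_i^2$ and
\[
\mathcal N_t:=-\frac{\gamma_t}{2(1-\rho_t)}\Big(v_{\min}-\gamma_t\LW-\frac{v_{\max}L^2\rho_t}{(1-\rho_t)\lb}\,\gamma_t^2\Big).
\]
Then every epoch $t\in[\kout]^\star$ satisfies
\begin{multline}\label{eq:main}
\frac{v_{\min}\gamma_t}{2(1-\rho_t)}\,\bPE_t\big[\|h(\hatS_{t,\Xi_t-1})\|^2\big\vert\F_{t,0}\big]
\le\W(\hatS_{t,0})-\bPE_t\big[\W(\hatS_{t,\Xi_t})\big\vert\F_{t,0}\big]\\
+\frac{v_{\max}\gamma_t}{2(1-\rho_t)}\Big(\|\Err_t\|^2+\frac{L^2\gamma_{t,0}^2}{\lb}\|\Delta\hatS_{t,0}\|^2\Big)
+\mathcal N_t\,\bPE_t\big[\|\Delta\hatS_{t,\Xi_t}\|^2\big\vert\F_{t,0}\big].
\end{multline}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Since $\gamma_t$ is unrestricted, the series in \eqref{eq:main} may diverge. We prove the inequality whenever its right-hand side has a meaning in $[-\infty,+\infty]$, with $0\cdot\infty=0$. The proof also shows that all terms are finite if $\mathcal N_t<0$ and $\W$ is bounded below.

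Our $L^2$ is the one used in the supplementary material of \cite{FMW}. The expression $n^{-1}\sum_iL_i$ in the main text of that paper is a misprint, as Section~\ref{sec:example} confirms.

We briefly recall how the rates of \cite{FMW} follow. Let $\W$ be bounded below. Take $\Err_t=0$, $\gamma_{t,0}=0$, $(1-\rho_t)^{-1}=\kin$, and $\gamma_t=\gamma$ small enough that $\mathcal N_t<0$. Dropping the first term of the series on the left of \eqref{eq:main} gives
\begin{equation}\label{eq:epoch}
c\,\PE\|h(\hatS_{t+1,0})\|^2\le\PE\W(\hatS_{t,0})-\PE\W(\hatS_{t+1,0}),\qquad c:=v_{\min}\gamma(\kin-1)/2 .
\end{equation}

\noindent{\bf Linear rate.} Under the Polyak--{\L}ojasiewicz condition $\W-\inf\W\le\tau\|\nabla\W\|^2$, equations \eqref{eq:grad} and \eqref{eq:epoch} give $\PE\|h(\hatS_{t+1,0})\|^2\le(\tau v_{\max}^2/c)^t\|h(\hatS_\init)\|^2$. This is a linear rate when $c>\tau v_{\max}^2$.

\smallskip
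\noindent{\bf Complexity.} By \eqref{eq:epoch}, the average of $\PE\|h(\hatS_{t+1,0})\|^2$ over $t\in[\kout]^\star$ is at most $(\W(\hatS_\init)-\inf\W)/(c\,\kout)$. For $n\ge2$, choose $\lb=\kin=\lceil\sqrt n\rceil$ and $\gamma$ with $\gamma\LW+v_{\max}L^2\gamma^2<v_{\min}$. An epoch then costs $O(n)$ evaluations of the maps $\bars_i$ in expectation, and the average falls below $\epsilon$ at an expected cost $O(n+\sqrt n/\epsilon)$.

\section{A Gaussian illustration}\label{sec:example}
Let $\Theta=\mathsf Z=\rset$ and let $\mu$ be the standard Gaussian law. Take $h_i=1$, $s_i(z)=\sqrt{a_i}\,z$, $\phi(\theta)=\theta$, $\psi(\theta)=\theta^2/2$ and $\R=0$, where $a_1=n/2$ and $a_i=0$ for $i\ge2$. Then
\[
\map(s)=s,\qquad\bars_i(\theta)=a_i\theta,\qquad h(s)=-s/2,\qquad\W(s)=s^2/4 .
\]
Thus A\ref{A1}--A\ref{A3} hold with $v_{\min}=v_{\max}=1$, $\LW=1/2$, $L_i=a_i$ and $L^2=n/4$. Run the first epoch with replacement, with $\hatS_\init\ne0$, $\Err_1=0$, $\gamma_{1,0}=0$ and $\gamma_1$ small enough that $\mathcal N_1<0$. All series then converge.

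Because $\W$ is quadratic and the maps $\bars_i\circ\map$ are linear, the bounds \eqref{eq:error} and \eqref{eq:step} below become equalities when $L^2$ is replaced by $V:=n^{-1}\sum_i(a_i-1/2)^2=(1-1/n)L^2$. Their weighted sum over all $k\ge1$ is then \eqref{eq:main} with $V$ in place of $L^2$, and with equality. Since $\Delta\hatS_{1,1}=-\hatS_\init/2\neq0$, the inequality fails if $L^2$ is replaced by any number less than $V$. For $n\ge4$, one such number is $n^{-1}\sum_iL_i=1/2$.

\section{Proof of Theorem 1}\label{sec:proof}
Fix $t$ and omit it from the notation. Write $\PE$ for $\PE[\,\cdot\,\vert\F_{t,0}]$ and $\Delta_k$ for $\Delta\hatS_{t,k}$. Then $\hatS_k-\hatS_{k-1}=\gamma\Delta_k$ for $k\ge1$, and $\|\hatS_0-\hatS_{-1}\|\le\gamma_0\|\Delta_0\|$. Set
\[
w_k:=\PE\W(\hatS_k),\quad g_k:=\PE\|h(\hatS_{k-1})\|^2,\quad d_k:=\PE\|\Delta_k\|^2,\quad
\sigma^2:=\|\Err\|^2+\frac{L^2\gamma_0^2}{\lb}\|\Delta_0\|^2 .
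\]
These quantities are finite, because the first $k$ mini-batches take finitely many values.

\medskip
\noindent{\bf Step 1: the error at time $k$.}
Let $y_{j,i}$ be the vector $\bars_i\circ\map(\hatS_j)-\bars_i\circ\map(\hatS_{j-1})$ minus its average over $i\in[n]^\star$. Then $\sum_iy_{j,i}=0$. Centering does not increase a second moment, so $n^{-1}\sum_i\|y_{j,i}\|^2\le L^2\|\hatS_j-\hatS_{j-1}\|^2$. By \eqref{eq:S},
\[
e_k:=\Delta_k-h(\hatS_{k-1})=\Smem_k-\bars\circ\map(\hatS_{k-1})=\Err+\frac1\lb\sum_{j=0}^{k-1}\sum_{i\in\batch_{j+1}}y_{j,i}.
\]
In the expansion of $\PE\|e_k\|^2$, no cross term is positive. Indeed, given the earlier mini-batches, each sampled vector is centered, hence orthogonal in mean to $\Err$ and to the terms of those mini-batches. Two draws in the same mini-batch are independent when sampling with replacement. Without replacement, their product has conditional mean a positive multiple of $\sum_{i\ne i'}\ps{y_{j,i}}{y_{j,i'}}=-\sum_i\|y_{j,i}\|^2\le0$. Keeping only the squares gives, for $k\ge1$,
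\begin{equation}\label{eq:error}
\PE\|e_k\|^2\le\sigma^2+\frac{L^2\gamma^2}{\lb}\sum_{j=1}^{k-1}d_j .
\end{equation}

\noindent{\bf Step 2: the descent at time $k$.}
Evaluate $B$ and $h$ at $\hatS_{k-1}$. By \eqref{eq:grad}, the Lipschitz continuity of $\nabla\W$ and the symmetry of $B$,
\begin{align*}
\frac2\gamma\big(\W(\hatS_{k-1})-\W(\hatS_k)\big)&\ge2\ps{Bh}{\Delta_k}-\gamma\LW\|\Delta_k\|^2\\
&=\ps{Bh}{h}+\ps{B\Delta_k}{\Delta_k}-\ps{Be_k}{e_k}-\gamma\LW\|\Delta_k\|^2 .
\end{align*}
Use the eigenvalue bounds on $B$, take expectations and insert \eqref{eq:error}:
\begin{equation}\label{eq:step}
v_{\min}\,g_k\le\frac2\gamma(w_{k-1}-w_k)+v_{\max}\sigma^2-(v_{\min}-\gamma\LW)\,d_k+\frac{v_{\max}L^2\gamma^2}{\lb}\sum_{j=1}^{k-1}d_j .
\end{equation}

\noindent{\bf Step 3: the weighted sum.}
Multiply \eqref{eq:step} by $\gamma\rho^{k-1}/2$ and add over $k=1,\dots,m$. In the double sum, $d_j\ge0$ receives the weight $\sum_{k=j+1}^m\rho^{k-1}\le\rho^j/(1-\rho)$. With $\pi_k:=(1-\rho)\rho^{k-1}$, we obtain
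\begin{equation}\label{eq:finite}
\frac{v_{\min}\gamma}{2(1-\rho)}\sum_{k=1}^m\pi_kg_k\le w_0-\sum_{k=1}^m\pi_kw_k-\rho^mw_m+\frac{v_{\max}\gamma\,\sigma^2}{2(1-\rho)}+\mathcal N\sum_{k=1}^m\pi_kd_k .
\end{equation}
Let $m\to\infty$. If $\sum_k\pi_kw_k$ converges, then $\rho^mw_m\to0$ and the limit is \eqref{eq:main}. If the sum is $+\infty$, take the limit along the infinitely many $m$ with $w_m\ge0$, for which $-\rho^mw_m$ can be dropped. If it is $-\infty$, the right-hand side of \eqref{eq:main} is $+\infty$. \qed

\medskip
\noindent{\bf Remark (finiteness).}
Suppose that $\mathcal N<0$ and $\inf\W>-\infty$. As $\sum_{k\le m}\pi_k+\rho^m=1$, adding a constant to all the $w_k$ leaves \eqref{eq:finite} unchanged, so we may assume $w_k\ge0$. Then \eqref{eq:finite} bounds its three sums uniformly in $m$. Summability is therefore a consequence of the proof.

\medskip
\noindent{\bf Remark (other epoch lengths).}
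Only Step 3 involves the law of $\Xi$. Let $\xi\ge1$ be a bounded independent epoch length with mean $\kin$, and put $r_k:=\PP(\xi\ge k)$. Assume that $\sum_{k>j}r_k\le(\kin-1)r_j$ for all $j\ge1$. Summing \eqref{eq:step} with the weights $r_k$ gives
\[
v_{\min}\sum_{k\ge1}r_kg_k\le\frac2\gamma\big(w_0-\PE\W(\hatS_\xi)\big)+v_{\max}\kin\sigma^2-\Big(v_{\min}-\gamma\LW-\frac{v_{\max}L^2(\kin-1)}{\lb}\gamma^2\Big)\sum_{k\ge1}r_kd_k .
\]
The assumption holds for the two other choices mentioned in \cite{FMW}, namely $\xi=K$ and $\xi$ uniform on $[K]^\star$. For $j\le K$, the ratio $\sum_{k>j}r_k/r_j$ equals $K-j$ in the first case and $(K-j)/2$ in the second.

\begin{thebibliography}{99}
\bibitem{DLR} A.~P. Dempster, N.~M. Laird and D.~B. Rubin, ``Maximum likelihood from incomplete data via the EM algorithm,'' \emph{J. Roy. Statist. Soc. B}, vol.~39, pp.~1--38, 1977.

\bibitem{spiderem} G.~Fort, E.~Moulines and H.-T. Wai, ``A Stochastic Path-Integrated Differential EstimatoR Expectation Maximization algorithm,'' in \emph{NeurIPS}, 2020. arXiv:2012.01929.

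\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' in \emph{ICML}, 2017.

\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018. arXiv:1807.01695.

\bibitem{FMW} G.~Fort, E.~Moulines and H.-T. Wai, ``Geom-SPIDER-EM: Faster variance reduced stochastic Expectation Maximization for nonconvex finite-sum optimization,'' in \emph{ICASSP}, 2021, pp.~3135--3139. With supplementary material: arXiv:2011.12392.

\bibitem{scsg} L.~Lei and M.~I. Jordan, ``Less than a single pass: Stochastically controlled stochastic gradient method,'' arXiv:1609.03261, 2016.

\bibitem{geomsarah} S.~Horv\'ath, L.~Lei, P.~Richt\'arik and M.~I. Jordan, ``Adaptivity of stochastic gradient methods for nonconvex optimization,'' arXiv:2002.05359, 2020.

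\bibitem{page} Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{ICML}, 2021. arXiv:2008.10898.

\bibitem{pagenote} Z.~Li, ``A short note of PAGE: Optimal convergence rates for nonconvex optimization,'' arXiv:2106.09663, 2021.

\bibitem{lodhi} A.~Lodhi, ``Variance reduction note 3: The convergence of PAGE,'' arXiv:2611.01523, 2026.

\bibitem{l2s} B.~Li, M.~Ma and G.~B. Giannakis, ``On the convergence of SARAH and beyond,'' arXiv:1906.02351, 2019.

\bibitem{sarahnc} L.~M. Nguyen, M.~van Dijk, D.~T. Phan, P.~H. Nguyen, T.-W. Weng and J.~R. Kalagnanam, ``Finite-sum smooth optimization with SARAH,'' arXiv:1901.07648, 2019.

\bibitem{DLM} B.~Delyon, M.~Lavielle and E.~Moulines, ``Convergence of a stochastic approximation version of the EM algorithm,'' \emph{Ann. Statist.}, vol.~27, pp.~94--128, 1999.
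\end{thebibliography}

\end{document}
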